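\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand\eg{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\Var{\operatorname{Var}}
\newcommand\ran{\operatorname{ran}}
\newcommand\cH{\mathcal H}
\newcommand\cR{\mathcal R}
\newcommand\cP{\mathcal P}

\begin{document}

\title{Efficiency and inefficiency of the sample mean of functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how far the sample mean of an $L^2$--$m$--approximable functional time series can be improved. We construct Gaussian functional AR(1) processes, with analytic kernels and injective spectral density operators, whose mean function is determined almost surely by two consecutive curves, provided the error model is known and the curves are observed exactly. Grenander's efficiency theorem thus fails for curves, and no strictly positive bound on the approximation coefficients restores it. We also prove lower bounds. They apply to linear unbiased estimators and, for Gaussian errors, to the maximal risk of any estimator. The sample mean of an approximable series is asymptotically efficient if the series is $\rho$--mixing at any rate. If $N$ curves are observed in white noise of level $\tau_N$, it is efficient for all approximable series if and only if $\liminf N\tau_N^2>0$. For polynomial and geometric approximation rates we find the exact order of the largest possible gain. Consequences for the two sample problem are derived.
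\end{abstract}

\section{Introduction}\label{s:I}

Inference for the mean function of a functional time series usually starts from the sample mean. Horv\'ath, Kokoszka and Reeder (2013), referred to below as HKR, showed that the sample mean of an $L^2$--$m$--approximable series is asymptotically normal. The covariance of the limit is the long--run covariance operator $C$, which they estimated consistently and used to construct two sample tests. These results do not say whether $C$ is a property of the estimation problem or only of the sample mean. This paper answers that question in two parts: 1) we give examples in which the sample mean can be improved without limit; 2) we prove lower bounds which say when, and by how much, an improvement is possible.

In finite dimension the answer is classical. If the spectral density is continuous and positive definite, the sample mean has the same asymptotic variance as the best linear unbiased estimator, even though the latter uses all the autocovariances. This is due to Grenander (1954) for scalars and to Rosenblatt (1956) for vectors. Adenstedt (1974) treated spectral densities with a zero or a pole at the origin, and Ginovyan (2026) gives a recent account of the scalar theory. We know of no corresponding result for functional time series. The classical proofs invert the spectral density, whereas a spectral density operator is compact.

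The following example shows that the difficulty is not technical. Let
\begin{equation}\label{e:ex}
\eg_k(t)=\frac12\int_0^1 e^{-(t-s)^2}\eg_{k-1}(s)\,ds+\xi_k(t),
\qquad E\xi_k(t)\xi_k(s)=e^{-(t-s)^2/\ell^2},
\end{equation}
where the $\xi_k$ are iid centered Gaussian curves, and suppose that we observe $X_k=\mu+\eg_k$. For every $\ell>0$ the dependence decays geometrically, and the spectral density operator is continuous and injective at every frequency. If $\ell\le\sqrt2$, the sample mean is asymptotically efficient. If $\ell>\sqrt2$, a function of $X_1$ and $X_2$ equals $\mu$ with probability one, whatever $\mu$ is. For Brownian bridge innovations, the same transition occurs at Lipschitz continuity of the autoregressive kernel. Unless the autoregressive operator satisfies a polynomial equation, exact recovery holds for a generic innovation covariance.

Two assumptions restore Grenander's conclusion. The first is $\rho$--mixing, at an arbitrarily slow rate. HKR remark that the relation between approximability and mixing is not fully understood, and efficiency turns out to be a statistical property which separates them. The second is a small amount of measurement noise. Under the assumptions of HKR the critical noise level is exactly $N^{-1/2}$. Below it, the possible gain is limited by the approximation coefficients.

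The closest phenomenon in the literature is the near perfect classification of functional data of Delaigle and Hall (2012); see also Berrendero, Cuevas and Torrecilla (2018). There, a given difference of means which lies outside a Cameron--Martin space is detected without error. That effect does not help to estimate an unrestricted mean: for iid curves the sample mean is the best linear unbiased estimator. The effect studied here needs serial dependence, and it concerns all means at once. In our autoregressive examples the present reveals the past, as in the discrete scalar example of Andrews (1984). Range conditions similar to ours characterize the strong Feller property of Ornstein--Uhlenbeck processes (Da Prato and Zabczyk, 1992), and Suzuki and Terada (2026) use the Cameron--Martin theorem to prove mixing of functional autoregressions.

The rest of this section contains definitions. Section~\ref{s:lb} states the lower bounds and shows that they are sharp. Section~\ref{s:te} deals with the two sample problem, and Section~\ref{s:ex} with the autoregressive examples. The proofs are in Sections~\ref{s:p-lb}--\ref{s:p-ex}.

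\subsection{Approximable series and linear estimators}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of the real space $L^2=L^2([0,1])$, and $A^\top$ for the adjoint of $A$. For a random variable or curve $U$, we put $\|U\|_2=(E\|U\|^2)^{1/2}$. The observations are
\[
X_k=\mu+\eg_k,\qquad 1\le k\le N,
\]
with an unrestricted $\mu\in L^2$. The errors are always assumed to be \emph{approximable}, which means the following. First,
\begin{equation}\label{e:shift}
\eg_k=f(\delta_k,\delta_{k-1},\ldots),\qquad E\eg_0=0,\qquad E\|\eg_0\|^2<\infty,
\end{equation}
with a measurable $f$ and iid $\delta_k$. Second, if $\eg_{0,m}$ is obtained from $\eg_0$ by replacing $\delta_{-m},\delta_{-m-1},\ldots$ with independent copies, then
\begin{equation}\label{e:app}
\sum_{m\ge1}\nu_m<\infty,\qquad \nu_m=\|\eg_0-\eg_{0,m}\|_2 .
\end{equation}
Since $\nu_m^2=2\|\eg_0-E(\eg_0\mid\delta_0,\ldots,\delta_{1-m})\|_2^2$, the $\nu_m$ are nonincreasing. Hence (\ref{e:app}) implies
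\begin{equation}\label{e:m1}
m\nu_m\to0 .
\end{equation}
Under (\ref{e:shift}) and (\ref{e:app}) the autocovariance operators are summable in norm, and their sum is $C$. Thus the covariance operator $C_N$ of $N^{1/2}\bar X_N$ tends to $C$ in norm. By Theorem~2.1 of HKR, $N^{1/2}(\bar X_N-\mu)$ converges in distribution in $L^2$ to a centered Gaussian curve with covariance $C$. We put $\sigma^2(x)=\ip{Cx}{x}$.

To allow for measurement error, we suppose that we observe
\[
Y_k(a)=\ip{X_k}{a}+\tau W_k(a),\qquad a\in L^2,\quad 1\le k\le N .
\]
The $W_k$ are independent Gaussian white noises, $EW_k(a)W_k(a')=\ip{a}{a'}$, independent of the $\eg_k$. The setting of HKR is $\tau=0$. The least variance of a linear unbiased estimator of $\ip{\mu}{x}$ is
\begin{equation}\label{e:b}
b_N(x;\tau)=\inf\Big\{\Var\sum_{k=1}^NY_k(a_k):\ a_k\in L^2,\ \sum_{k=1}^Na_k=x\Big\},
\end{equation}
and we write $b_N(x)=b_N(x;0)$. For Gaussian errors, $b_N(x;\tau)$ is also the minimax mean squared error over \emph{all} estimators of $\ip{\mu}{x}$, with the law of the errors known; see Lemma~\ref{l:B}.

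We call the sample mean \emph{efficient} if $Nb_N(x)\to\sigma^2(x)$ for every $x$. At the other extreme, we say that \emph{two curves determine the mean} if $b_2(x)=0$ for every $x$. In that case there is a Borel map $G$ such that
\begin{equation}\label{e:G}
G(X_1,X_2)=\mu\quad\text{almost surely, for every }\mu\in L^2 .
\end{equation}
Indeed, for each element of an orthonormal basis we can take unbiased estimators with summable variances, and these converge almost surely. In finite dimension this cannot happen unless $C=0$. The infimum in (\ref{e:b}) is then attained, so $b_2(x)=0$ gives $\ip{\eg_2}{x}=\ip{\eg_2-\eg_1}{y}$ for some $y$, and hence $\sigma(x)=0$.

\section{Lower bounds for the estimation of the mean}\label{s:lb}

We begin with exactly observed curves. Let $\rho(n)$ be the supremum of the correlations between finite linear combinations of the $\ip{\eg_k}{y}$, $k\le0$, $y\in L^2$, and those of the $\ip{\eg_k}{y}$, $k\ge n$, $y\in L^2$. Let $\rho_\infty=\lim\rho(n)$. We have $\rho_\infty=0$ for every $\rho$--mixing series. This covers $m$--dependent series and, by Kolmogorov and Rozanov (1960), strongly mixing Gaussian series.

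\begin{Theorem}\label{t:mix}
Suppose (\ref{e:shift}) and (\ref{e:app}) hold. If $\rho_\infty=0$, then the sample mean is efficient. If $\rho_\infty<1$, then $\liminf Nb_N(x)>0$ whenever $\sigma(x)>0$.
\end{Theorem}

No invertibility of the spectral density is required. Approximability alone gives no such bound, as Section~\ref{s:ex} shows, but it does give one in the presence of noise. Put
\[
\Theta_L=\sum_{i\ge0}(2^iL)^{1/2}\nu_{2^iL},
\]
and note that $\Theta_L\to0$ by (\ref{e:m1}).

\begin{Theorem}\label{t:lb}
Suppose (\ref{e:shift}) and (\ref{e:app}) hold. For all integers $N,L\ge1$, all $\tau>0$ and all $x$ with $\|x\|=1$,
\begin{equation}\label{e:lb}
b_N(x;\tau)\ \ge\ \frac{\tau^2}{N}+\frac{(\sigma(x)-\Theta_L)_+^2}{N+2L+N^3\nu_L^2/(\tau^2L)} .
\end{equation}
\end{Theorem}

For $\|x\|=1$, the sample mean $N^{-1}\sum_kY_k(x)$ has variance $(\sigma^2(x)+\tau^2+o(1))/N$. The next theorem identifies the noise levels at which this is always optimal.

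\begin{Theorem}\label{t:thr}
Let $\tau_N\ge0$.

(i) If $\liminf N\tau_N^2>0$, then $Nb_N(x;\tau_N)-\tau_N^2\to\sigma^2(x)$ for every series satisfying (\ref{e:shift}) and (\ref{e:app}), and every unit vector $x$.

(ii) If $\liminf N\tau_N^2=0$, then there are a Gaussian series satisfying (\ref{e:shift}) and (\ref{e:app}), with injective $C$, and a unit vector $x$ with $\sigma(x)=1$, such that $\liminf Nb_N(x;\tau_N)=0$.
\end{Theorem}

Bound (\ref{e:lb}) also gives the correct order of the gain. Let $r_m$ be positive, nonincreasing and summable, with
\begin{equation}\label{e:r}
r_{2m}\le q\,r_m\quad\text{for all $m$ and some }q<1 .
\end{equation}
Define the effective sample size
\[
N_\tau=\min\{L\ge N:\ N^3r_L^2\le\tau^2L^2\}.
\]

\begin{Theorem}\label{t:rate}
(i) There is $N_0$, depending only on $\{r_m\}$, with the following property. If (\ref{e:shift}) holds, $\nu_m\le r_m$ for all $m$, and $\|x\|=\sigma(x)=1$, then
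\[
b_N(x;\tau)\ge\frac{\tau^2}{N}+\frac1{16N_\tau}\qquad\text{for all }N\ge N_0,\ \tau>0 .
\]

(ii) There are a single Gaussian series with injective $C$ and a vector $x$, satisfying the assumptions of (i), such that
\[
b_N(x;\tau)\le\frac{2\tau^2}{N}+\frac{38}{(1-q^2)N_\tau}\qquad\text{for all }N\ge2,\ \tau>0 .
\]
\end{Theorem}

If $r_m=m^{-a}$ with $a>1$, then $N_\tau\asymp N+(N^3/\tau^2)^{1/(2a+2)}$. An unbounded gain is therefore possible precisely when $\tau$ is of smaller order than $N^{1/2-a}$. If $r_m=e^{-m}$ and $\tau\le1$, then $N_\tau\asymp N+\log(1/\tau)$. Each additional digit of precision is then worth at most a bounded number of additional curves.

\section{Optimality in the two sample problem}\label{s:te}

In this section $\tau=0$. Let $X_j^*=\mu^*+\eg_j^*$, $1\le j\le M$, be a second sample, independent of the first, with approximable errors and long--run covariance $C^*$. We test $H_0:\mu=\mu^*$. Assume that $\min(N,M)\to\infty$ and $N/(N+M)\to\theta\in[0,1]$, and put
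\[
n=\frac{NM}{N+M},\qquad D=(1-\theta)C+\theta C^* .
\]
Let $\lambda_i$ and $\varphi_i$ be the eigenvalues and orthonormal eigenfunctions of $D$, and suppose that
\begin{equation}\label{e:gap}
\lambda_1>\cdots>\lambda_p>\lambda_{p+1}.
\end{equation}
HKR construct a kernel estimator of $D$ which depends on the data only through the errors and is consistent in the Hilbert--Schmidt norm. Under (\ref{e:gap}), its eigenelements $\hat\lambda_i,\hat\varphi_i$, $i\le p$, are consistent, up to the signs of the $\hat\varphi_i$. Their chi--square test rejects if
\[
U^{(2)}_{N,M}=n\sum_{i=1}^p\hat\lambda_i^{-1}\ip{\bar X_N-\bar X_M^*}{\hat\varphi_i}^2
\]
exceeds the upper $\alpha$--quantile of the $\chi^2(p)$ distribution. Let $\Pi(c)$ be the probability that a noncentral $\chi^2(p)$ variable with noncentrality $c$ exceeds this quantile. For $c>0$ and $R>c\lambda_1$, consider the local alternatives
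\[
\mathcal A_{N,M}=\Big\{(\mu,\mu^*):\ n\sum_{i=1}^p\lambda_i^{-1}\ip{\mu-\mu^*}{\varphi_i}^2\ge c,\ \ n\|\mu-\mu^*\|^2\le R\Big\}.
\]

\begin{Theorem}\label{t:test}
Under the above assumptions, the minimal power over $\mathcal A_{N,M}$ of the test based on $U^{(2)}_{N,M}$ tends to $\Pi(c)$.

(i) Suppose both error series are Gaussian and both sample means are efficient. Then every sequence of tests of asymptotic level $\alpha$ has minimal power over $\mathcal A_{N,M}$ at most $\Pi(c)+o(1)$, even if the tests use the laws of the errors.

(ii) Suppose two curves determine the mean in both series. Then there is a test, depending on the laws of the errors, which uses only $X_1,X_2,X_1^*,X_2^*$, has level zero, and has power one whenever $\mu\ne\mu^*$.
\end{Theorem}

In particular, by Theorem~\ref{t:mix}, the test of HKR is asymptotically maximin against $\mathcal A_{N,M}$ for strongly mixing Gaussian errors. We show next that case (ii) occurs.

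\section{Autoregressive examples}\label{s:ex}

Throughout this section $\tau=0$ and
\begin{equation}\label{e:far}
\eg_k=\Psi\eg_{k-1}+\xi_k .
\end{equation}
Here $\Psi$ is a bounded operator with spectral radius less than one. The $\xi_k$ are iid and centered, with $E\|\xi_0\|^2<\infty$ and covariance operator $\Sigma$. The stationary solution satisfies $\nu_m\le2\|\Psi^m\|\,\|\eg_0\|_2$, so it is approximable. Its covariance and long--run covariance operators are
\[
\Gamma=\sum_{j\ge0}\Psi^j\Sigma(\Psi^\top)^j,\qquad C=(I-\Psi)^{-1}\Sigma(I-\Psi^\top)^{-1}.
\]
If $\Sigma$ is injective, so are $C$ and all the spectral density operators. What decides efficiency is the position of the range of $\Psi$ relative to the Cameron--Martin space $\cH=\ran\Sigma^{1/2}$.

\begin{Theorem}\label{t:far}
Suppose (\ref{e:far}) holds.

(i) If $\ran P(\Psi)\subset\cH+F$ for a nonzero polynomial $P$ and a finite dimensional subspace $F$, then there is a constant $K$ such that $b_N(x)\ge\sigma^2(x)/(N+K)$ for all $x$ and all $N\ge2$. In particular, the sample mean is efficient.

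(ii) If $\Psi u\notin\cH$ for every $u\ne0$, then two curves determine the mean.
\end{Theorem}

\subsection{Squared exponential kernels}

The following theorem covers example (\ref{e:ex}).

\begin{Theorem}\label{t:se}
Let $\Psi$ have the kernel $c\exp\{-(t-s)^2/\ell_0^2\}$, $0<|c|<1$, and let $\Sigma$ have the kernel $\exp\{-(t-s)^2/\ell^2\}$. Then $\Sigma$ is injective. If $\ell^2\le2\ell_0^2$, the sample mean is efficient. If $\ell^2>2\ell_0^2$, two curves determine the mean.
\end{Theorem}

\subsection{Brownian bridge innovations}

The simulations of HKR use (\ref{e:far}) with Brownian bridges $\xi_k$ and a smooth kernel. The sample mean is efficient in that model. It ceases to be so after an arbitrarily small perturbation of the kernel which just fails to be Lipschitz.

\begin{Theorem}\label{t:bb}
Let the $\xi_k$ in (\ref{e:far}) be Brownian bridges.

(i) If $\Psi$ has a Lipschitz kernel, the sample mean is efficient.

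(ii) Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(u)/u\to\infty$ as $u\downarrow0$. Let $r_1,r_2,\ldots$ be any positive numbers. There are a kernel $\kappa$, which vanishes on the boundary of $[0,1]^2$ and satisfies
\[
|\kappa(t,s)-\kappa(t',s')|\le\omega(|t-t'|+|s-s'|),
\]
and a Borel map $G$ with the following properties. In every model (\ref{e:far}) whose kernel is $\psi_0+\kappa$ with $\psi_0$ Lipschitz, two curves determine the mean, and (\ref{e:G}) holds with this $G$. The choice $\psi_0=0$ is admissible and gives $\nu_m\le r_m$ for all $m$.
\end{Theorem}

The estimator $G$ is explicit, see (\ref{e:Gex}), and does not require knowledge of $\psi_0$. Theorems~\ref{t:mix} and \ref{t:bb} together show that a bound $\nu_m\le r_m$, $m\ge1$, guarantees efficiency if and only if $r_m=0$ for some $m$.

\subsection{Generic innovations}

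We call $\Psi$ \emph{algebraic} if $P(\Psi)=0$ for a nonzero polynomial $P$. Operators of finite rank are algebraic. Let $\mathcal T$ be the complete metric space of nonnegative trace class operators on $L^2$, with the trace norm.

\begin{Theorem}\label{t:gen}
Fix a bounded $\Psi$ with spectral radius less than one. If $\Psi$ is algebraic, the sample mean is efficient for every $\Sigma\in\mathcal T$. If it is not, the injective $\Sigma$ for which two curves determine the mean form a dense $G_\delta$ subset of $\mathcal T$.
\end{Theorem}

\subsection{Conclusions}

The assumptions of HKR do not make the long--run covariance a lower bound, even for Gaussian autoregressions with smooth kernels. The estimators which beat the sample mean are not proposed for practical use. They rely on knowledge of the fine structure of the errors, and on very precise observations. In model (\ref{e:far}), for instance, (\ref{e:lb}) with $L$ a small multiple of $N$ shows that the gain disappears as soon as $\log(1/\tau_N)=o(N)$. A justification of the sample mean must thus appeal to something beyond approximability, such as mixing, a range condition or measurement noise.

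For non--Gaussian errors, our lower bounds concern linear unbiased estimators only. We have not determined how much of the gain can be obtained when the law of the errors is completely unknown.

\section{Proofs of the results of Section \ref{s:lb}}\label{s:p-lb}

The first lemma is standard, and we include its proof for completeness.

\begin{Lemma}\label{l:B}
Fix $N$ and $\tau\ge0$. There are a bounded nonnegative operator $B_N$ and random variables $Z(x)$, linear in $x$, such that
\[
b_N(x;\tau)=\ip{B_Nx}{x},\qquad EZ(x)Z(y)=\ip{B_Nx}{y}.
\]
If the errors are Gaussian, then under $\mu=0$ the $Z(x)$ are centered, jointly Gaussian functions of the data, and the likelihood ratio of $\mu=B_Nx$ to $\mu=0$ is
\begin{equation}\label{e:lr}
\exp\{Z(x)-\ip{B_Nx}{x}/2\}.
\end{equation}
In that case $\inf_T\sup_\mu E(T-\ip{\mu}{x})^2=b_N(x;\tau)$, where $T$ runs over all estimators.
\end{Lemma}

\begin{proof}
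Put $V_k(a)=\ip{\eg_k}{a}+\tau W_k(a)$. Let $\mathcal D$ be the mean square closure of $\{\sum_kV_k(a_k):\sum_ka_k=0\}$, and let $Z(x)$ be the projection of $V_1(x)$ on $\mathcal D^\perp$. Then $b_N(x;\tau)=EZ^2(x)$. The map $Z$ is linear and bounded, which defines $B_N$. Since $V_k(a)-Z(a)\in\mathcal D$, we have $EZ(x)V_k(a)=\ip{B_Nx}{a}$ for all $k$ and $a$.

In the Gaussian case, the density (\ref{e:lr}) therefore adds $\ip{B_Nx}{a}$ to the mean of each $V_k(a)$ and preserves the covariances. Write $b=b_N(x;\tau)$. In the submodel $\mu=tB_Nx$, $t\in\mathbb R$, the statistic $Z(x)$ is sufficient, and it is normal with mean $tb=\ip{\mu}{x}$ and variance $b$. The minimax risk in this submodel is $b$. The reverse inequality follows from (\ref{e:b}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mix}]
The sample mean gives $Nb_N(x)\le\sigma^2+o(1)$, where $\sigma=\sigma(x)$, so we may assume $\sigma>0$. For each $N$, choose $a_1,\ldots,a_N$ with sum $x$ such that $v_N=\Var\sum_i\ip{\eg_i}{a_i}\le b_N(x)+N^{-2}$. Define the stationary sequences
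\[
U_k=\sum_{i=1}^N\ip{\eg_{k+i}}{a_i},\qquad
R_k=\sum_{i=1}^{N-1}\ip{\eg_{k+i}}{a_{i+1}+\cdots+a_N},
\]
and put $S_j=\sum_{k=1}^j\ip{\eg_k}{x}$. Then $U_k=\ip{\eg_{k+1}}{x}+R_{k+1}-R_k$, so
\begin{equation}\label{e:tel}
\sum_{k=0}^{j-1}U_k=S_j+R_j-R_0 .
\end{equation}
We use (\ref{e:tel}) twice. With $j=2N$, it gives
\[
\{2(1-\rho(N))\}^{1/2}\|R_0\|_2\le\|R_{2N}-R_0\|_2\le2Nv_N^{1/2}+\|S_{2N}\|_2 .
\]
The right--hand side is at most $(2+\sqrt2+o(1))\sigma N^{1/2}$. Hence $\|R_0\|_2\le A\sigma N^{1/2}$ for large $N$, where $A=3(1-\rho_\infty)^{-1/2}$.

Next fix an integer $J$, and let $d=\lceil N^{1/2}\rceil$ and $N'=N+d$. For each $k$, the $J$ variables $U_{k+iN'}$, $0\le i<J$, have pairwise correlations at most $\rho(d)$. The variance of their sum is thus at most $Jv_N(1+J\rho(d))$. Summing over $0\le k<N'$ and using (\ref{e:tel}) with $j=JN'$, we obtain
\[
N'\{Jv_N(1+J\rho(d))\}^{1/2}\ge\|S_{JN'}\|_2-2A\sigma N^{1/2}.
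\]
We divide by $(JN)^{1/2}$ and let $N\to\infty$:
\[
\liminf_{N\to\infty}\{Nb_N(x)\}^{1/2}\ge\sigma\,\frac{1-2AJ^{-1/2}}{(1+J\rho_\infty)^{1/2}} .
\]
The bound is positive if $J>4A^2$. If $\rho_\infty=0$, it tends to $\sigma$ as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lb}]
We construct a variable $T$ whose covariance with $\eg_k$ is nearly the same for all $1\le k\le N$. We may assume $\sigma=\sigma(x)>0$.

We use the martingale decomposition of Hannan (1973) and Wu (2005). Let $\mathcal F_i$ be generated by $\delta_j$, $j\le i$, and let $\cP_i=E(\cdot\mid\mathcal F_i)-E(\cdot\mid\mathcal F_{i-1})$. Then $\eg_k=\sum_{j\ge0}\cP_{k-j}\eg_k$. Since $\eg_{0,m}$ is centered and independent of $\mathcal F_{-m}$,
\[
\sum_{j\ge m}\|\cP_0\eg_j\|_2^2=\|E(\eg_0-\eg_{0,m}\mid\mathcal F_{-m})\|_2^2\le\nu_m^2 .
\]
The Cauchy--Schwarz inequality on dyadic blocks gives $\sum_{j\ge L}\|\cP_0\eg_j\|_2\le\Theta_L$. Hence the martingale differences $d_i=\sigma^{-1}\sum_{j\ge0}\cP_i\ip{\eg_{i+j}}{x}$ are well defined. They have variance one, as we see by summing over $k\in\mathbb Z$ the identity
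\[
E\ip{\eg_k}{x}\ip{\eg_0}{x}=\sum_{j\ge0}E\big[\cP_0\ip{\eg_{j+k}}{x}\,\cP_0\ip{\eg_j}{x}\big].
\]
The functions $h_j=E[d_0\eg_j]=E[d_0\cP_0\eg_j]$ vanish for $j<0$ and satisfy
\begin{equation}\label{e:h}
\sum_{j\ge0}\ip{h_j}{x}=\sigma,\qquad\sum_{j\ge L}\|h_j\|\le\Theta_L,\qquad\sum_{j\ge L}\|h_j\|^2\le\nu_L^2 .
\end{equation}

Let $g_i=1$ for $-L\le i\le N$, let $g_i=2+i/L$ for $-2L\le i\le-L$, and let $g_i=0$ otherwise. Put $T=\sum_ig_id_i$, so that $ET^2\le N+2L$. For $1\le k\le N$, put
\[
m_k=E[T\eg_k]=\sum_{j\ge0}g_{k-j}h_j .
\]
Since $g_{k-j}=1$ for $0\le j\le L$, (\ref{e:h}) gives $\ip{m_k}{x}\ge\sigma-\Theta_L$. The numbers $g_{k-j}-g_{1-j}$, $j\ge0$, vanish for $j\le L$, lie in $[0,N/L]$ and add up to $k-1$. The sum of their squares is therefore at most $N^2/L$, and (\ref{e:h}) yields
\[
\|m_k-m_1\|^2\le N^2\nu_L^2/L .
\]

Now let $\sum_ka_k=x$. Put $U=\sum_k\ip{\eg_k}{a_k}$ and $s^2=\sum_k\|a_k-x/N\|^2$. Then
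\begin{equation}\label{e:var}
\Var\sum_kY_k(a_k)=EU^2+\tau^2s^2+\tau^2/N .
\end{equation}
Because the $a_k-x/N$ add up to zero,
\[
E[TU]=\frac1N\sum_k\ip{m_k}{x}+\sum_k\ip{m_k-m_1}{a_k-x/N}.
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\sigma-\Theta_L&\le(N+2L)^{1/2}\|U\|_2+(N^3\nu_L^2/L)^{1/2}s\\
&\le\{N+2L+N^3\nu_L^2/(\tau^2L)\}^{1/2}(EU^2+\tau^2s^2)^{1/2}.
\end{align*}
Together with (\ref{e:var}), this proves (\ref{e:lb}).
\end{proof}

The examples showing sharpness rest on the identity
\begin{equation}\label{e:id}
\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)(u_{k-j}-u_{k-j-1})=u_k-\frac1L\sum_{j=1}^Lu_{k-j},
\end{equation}
which holds for any sequence $u_k$. It says that one increment of a triangular moving average compares the present error with the average of $L$ past errors.

Let $e_0,e_1,\ldots$ be an orthonormal basis of $L^2$, and let $\eta_k$ and $\zeta_{k,i}$ be independent standard normal variables. For integers $L_i\ge2$ and square summable $\beta_i>0$, define
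\begin{equation}\label{e:con}
\eg_k=\eta_ke_0+\sum_{i\ge1}\beta_i\Big\{L_i^{-1/2}\sum_{j=0}^{L_i-1}\Big(1-\frac j{L_i}\Big)\eta_{k-j}+L_i^{-1}\zeta_{k,i}\Big\}e_i .
\end{equation}

\begin{Lemma}\label{l:con}
The Gaussian series (\ref{e:con}) satisfies (\ref{e:shift}), and $\nu_m^2\le\sum_{i:L_i>m}\beta_i^2$. If it satisfies (\ref{e:app}), then $C$ is injective and $\sigma(e_0)=1$. For all $i\ge1$, $N\ge2$ and $\tau\ge0$,
\begin{equation}\label{e:ub}
b_N(e_0;\tau)\le\frac{2\tau^2}N+\frac3{L_i}+\frac{16\tau^2L_i}{N^3\beta_i^2}.
\end{equation}
\end{Lemma}

\begin{proof}
We take $\delta_k=(\eta_k,\zeta_{k,1},\zeta_{k,2},\ldots)$. The bound on $\nu_m$ follows from $2\sum_{j=1}^{L-1}(1-j/L)^2\le L$. Clearly $\sigma(e_0)=1$. The $\zeta_{k,i}$ contribute $\sum_{i\ge1}\beta_i^2L_i^{-2}\ip{y}{e_i}^2$ to $\sigma^2(y)$. So $\sigma(y)=0$ forces $y$ to be a multiple of $e_0$, and then $y=0$.

Let $\gamma_k=6(k-1)(N+1-k)/\{N(N^2-1)\}$ for $1\le k\le N+1$. Then $\gamma_1=\gamma_{N+1}=0$, $\sum_k\gamma_k=1$, $0\le\gamma_k\le2/N$, and
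\[
\sum_{k=1}^N(\gamma_{k+1}-\gamma_k)^2=\frac{12}{N(N^2-1)}\le\frac{16}{N^3}.
\]
Write $L=L_i$ and $\beta=\beta_i$. The estimator
\[
\sum_{k=2}^N\gamma_k\big[Y_k(e_0)-L^{1/2}\beta^{-1}\{Y_k(e_i)-Y_{k-1}(e_i)\}\big]
\]
is unbiased for $\ip{\mu}{e_0}$. By (\ref{e:id}) and summation by parts, its error is
\[
\sum_{k=2}^N\frac{\gamma_k}L\sum_{j=1}^L\eta_{k-j}+\tau\sum_{k=2}^N\gamma_kW_k(e_0)
+\frac{L^{1/2}}\beta\sum_{k=1}^N(\gamma_{k+1}-\gamma_k)\Big\{\frac\beta L\zeta_{k,i}+\tau W_k(e_i)\Big\}.
\]
The three terms are independent. Their variances are at most $1/L$, $2\tau^2/N$ and $16N^{-3}(1/L+\tau^2L/\beta^2)$. Since $16N^{-3}\le2$, (\ref{e:ub}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:thr}]
(i) Fix $a>0$ and take $L=\lceil aN\rceil$ in (\ref{e:lb}). By (\ref{e:m1}),
\[
\frac{N^3\nu_L^2}{\tau_N^2L}\le N\,\frac{(L\nu_L)^2}{a^3N\tau_N^2}=o(N).
\]
Hence $\liminf\{Nb_N(x;\tau_N)-\tau_N^2\}\ge\sigma^2(x)/(1+2a)$, and we let $a\to0$. The sample mean gives the matching upper bound.

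(ii) Choose $2\le N_1<N_2<\cdots$ with $N_i\tau_{N_i}^2\le i^{-8}$. Use (\ref{e:con}) with $L_i=iN_i$ and $\beta_i=1/(i^2L_i)$. Then $\sum_m\nu_m\le\sum_iL_i\beta_i<\infty$. By (\ref{e:ub}),
\[
N_ib_{N_i}(e_0;\tau_{N_i})\le2\tau_{N_i}^2+3/i+16i^7N_i\tau_{N_i}^2\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
(i) Since $mr_m\to0$, there is $N_0$, depending only on $\{r_m\}$, such that $\Theta_L\le1/2$ for $L\ge N_0$. For $L=N_\tau$ the denominator in (\ref{e:lb}) is at most $4L$.

(ii) Use (\ref{e:con}) with $L_i=2^i$ and $\beta_i=(1-q^2)^{1/2}r_{2^i}$, and take $x=e_0$. By (\ref{e:r}) and Lemma~\ref{l:con}, $\nu_m\le r_m$. If $N_\tau=N$, the sample mean suffices, as its variance is $(1+\tau^2)/N$.

If $N_\tau>N$, let $L$ be the largest power of two which is less than $N_\tau$. Then $L\ge2$ and $L\ge N_\tau/2$. The sequence $r_m/m$ decreases, and $N_\tau-1$ violates the inequality defining $N_\tau$. Hence $N^3r_L^2>\tau^2L^2$. The last two terms in (\ref{e:ub}) therefore add up to at most $19/\{(1-q^2)L\}$, which proves the claim.
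\end{proof}

\section{Proof of the result of Section \ref{s:te}}\label{s:p-te}

\begin{proof}[Proof of Theorem \ref{t:test}]
Put $\Delta=n^{1/2}(\mu-\mu^*)$. The estimated eigenelements are consistent and do not depend on the means. Hence, uniformly in $\|\Delta\|^2\le R$,
\[
U^{(2)}_{N,M}=\sum_{i=1}^p\lambda_i^{-1}\ip{n^{1/2}(\bar\eg_N-\bar\eg_M^*)+\Delta}{\varphi_i}^2+o_P(1).
\]
The curve $n^{1/2}(\bar\eg_N-\bar\eg_M^*)$ is asymptotically Gaussian with covariance $D$. The power is thus $\Pi(\sum_{i\le p}\lambda_i^{-1}\ip{\Delta}{\varphi_i}^2)+o(1)$, uniformly in such $\Delta$. The function $\Pi$ increases, and $\Delta=(c\lambda_1)^{1/2}\varphi_1$ is allowed in $\mathcal A_{N,M}$. This proves the first assertion.

(i) Let $B_N,Z$ and $B_M^*,Z^*$ be given by Lemma~\ref{l:B} for the two samples. Since $0\le C_N-NB_N\le C_N$, efficiency implies
\[
\|(C_N-NB_N)x\|^2\le\|C_N\|\,\ip{(C_N-NB_N)x}{x}\to0 .
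\]
The same holds in the second sample. Thus $D_{N,M}=n(B_N+B_M^*)$ satisfies $D_{N,M}x\to Dx$ for every $x$. In particular, the matrix $Q=[\ip{D_{N,M}\varphi_i}{\varphi_j}]_{i,j\le p}$ tends to $\operatorname{diag}(\lambda_1,\ldots,\lambda_p)$.

For $t\in\mathbb R^p$, let $x_t=\sum_{i\le p}t_i\varphi_i$, and consider the submodel
\[
\mu=n^{1/2}B_Nx_t,\qquad\mu^*=-n^{1/2}B_M^*x_t .
\]
The point $t=0$ belongs to $H_0$. By (\ref{e:lr}), the likelihood ratio is $\exp(t^\top V-t^\top Qt/2)$, where $V_i=n^{1/2}\{Z(\varphi_i)-Z^*(\varphi_i)\}$. So $Q^{-1/2}V$ is sufficient, and it is normal with mean $Q^{1/2}t$ and identity covariance.

Fix $c'\in(c,R/\lambda_1)$. In the submodel, $\Delta=D_{N,M}x_t\to\sum_it_i\lambda_i\varphi_i$, uniformly for bounded $t$. For large $N$ and $M$, all $t$ with $t^\top Qt=c'$ therefore give points of $\mathcal A_{N,M}$. In a standard normal location model, the chi--square test maximizes the average power over a sphere centered at the origin among tests of the same level. This is the Neyman--Pearson lemma applied to the uniform mixture. The minimal power of any sequence of tests of asymptotic level $\alpha$ is thus at most $\Pi(c')+o(1)$, and we let $c'\downarrow c$.

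(ii) Let $G$ and $G^*$ be the maps in (\ref{e:G}) for the two series. We reject if $G(X_1,X_2)\ne G^*(X_1^*,X_2^*)$.
\end{proof}

\section{Proofs of the results of Section \ref{s:ex}}\label{s:p-ex}

In model (\ref{e:far}), put $U_1=X_1$ and $U_k=(I-\Psi)^{-1}(X_k-\Psi X_{k-1})$ for $k\ge2$. This is a boundedly invertible linear transformation of the data. The $U_k$ are independent with mean $\mu$, and their covariance operators are $\Gamma,C,\ldots,C$. The linear unbiased estimators of $\ip{\mu}{x}$ are the sums $\sum_k\ip{U_k}{y_k}$ with $\sum_ky_k=x$. By convexity we may take $y_2=\cdots=y_N$, so
\begin{equation}\label{e:par}
b_N(x)=\inf_{y\in L^2}\Big\{\ip{\Gamma y}{y}+\frac{\sigma^2(x-y)}{N-1}\Big\},\qquad N\ge2 .
\end{equation}
Thus $B_N$ is the parallel sum of $\Gamma$ and $C/(N-1)$. The link between parallel sums and operator ranges, which guides the arguments below, is due to Fillmore and Williams (1971) and Ando (1976).

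We need only the lemma of Douglas (1966). It states that bounded operators $A$ and $A'$ from Hilbert spaces into $L^2$ satisfy $\ran A\subset\ran A'$ if and only if $AA^\top\le KA'A'^\top$ for some $K$. In particular, $\ran A=\ran(AA^\top)^{1/2}$. It follows that $\ran C^{1/2}=(I-\Psi)^{-1}\cH$ and
\[
\cR:=\ran\Gamma^{1/2}=\Big\{\sum_{j\ge0}\Psi^j\Sigma^{1/2}u_j:\ \sum_{j\ge0}\|u_j\|^2<\infty\Big\}.
\]
By (\ref{e:par}), $B_2\le\Gamma$ and $B_2\le C$, so $\ran B_2^{1/2}$ is contained in both ranges. Two curves therefore determine the mean whenever
\begin{equation}\label{e:sing}
\cR\cap(I-\Psi)^{-1}\cH=\{0\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:far}]
(i) We have $\cH\subset\cR$ and $\Psi\cR\subset\cR$. Hence $I-\Psi$ induces a surjective linear map $A$ on the algebraic quotient $L^2/\cR$. By assumption, the range of $P(I-A)$ is finite dimensional. It is also invariant under $A$, so some nonzero polynomial annihilates $A$. Take such a polynomial of least degree. Its constant term is nonzero, since otherwise surjectivity would allow us to cancel a factor $A$. Hence $A$ is injective.

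This means that $(I-\Psi)^{-1}\cR\subset\cR$. So $\ran C^{1/2}\subset\cR$, and $C\le K\Gamma$ for some $K$. For every $y$,
\[
\sigma(x)\le K^{1/2}\ip{\Gamma y}{y}^{1/2}+\sigma(x-y).
\]
The Cauchy--Schwarz inequality and (\ref{e:par}) now give $\sigma^2(x)\le(K+N-1)b_N(x)$.

(ii) We verify (\ref{e:sing}). Let $w=\sum_{j\ge0}\Psi^jz_j$, where $z_j\in\cH$ and $z_j\to0$, and suppose that $(I-\Psi)w\in\cH$. Put $w_i=\sum_{j\ge0}\Psi^j(z_{i+j+1}-z_{i+j})$. Then
\[
(I-\Psi)w=z_0+\Psi w_0,\qquad w_i=z_{i+1}-z_i+\Psi w_{i+1}.
\]
The first identity gives $\Psi w_0\in\cH$, so $w_0=0$. If $w_i=0$, the second gives $\Psi w_{i+1}\in\cH$, so $w_{i+1}=0$ and $z_{i+1}=z_i$. All the $z_j$ are therefore equal. As they tend to zero, $w=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:se}]
We extend each $u\in L^2$ by zero to $\mathbb R$ and write $\hat u$ for its Fourier transform. The form $\ip{\Sigma u}{u}$ is a positive multiple of $\int|\hat u(v)|^2e^{-\ell^2v^2/4}dv$, so $\Sigma$ is injective.

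By Mercer's theorem, $\cH$ is the reproducing kernel Hilbert space of the kernel of $\Sigma$. It consists of the restrictions to $[0,1]$ of those $g\in L^2(\mathbb R)$ for which $\int|\hat g(v)|^2e^{\ell^2v^2/4}dv<\infty$; see Wendland (2005, Theorem 10.12) and the restriction theorem of Aronszajn (1950). Every such $g$ is entire.

The function $\Psi u$ is the restriction of an entire function whose Fourier transform is a nonzero multiple of $\hat u(v)e^{-\ell_0^2v^2/4}$. Entire functions which agree on $[0,1]$ coincide. Hence $\Psi u\in\cH$ if and only if
\[
\int|\hat u(v)|^2e^{(\ell^2-2\ell_0^2)v^2/4}\,dv<\infty .
\]
If $\ell^2\le2\ell_0^2$, this holds for all $u$, and Theorem~\ref{t:far}(i) applies. If $\ell^2>2\ell_0^2$, it forces $u$ to agree almost everywhere on $\mathbb R$ with an entire function. Since $u$ vanishes outside $[0,1]$, we get $u=0$, and Theorem~\ref{t:far}(ii) applies.
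\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bb}]
Here $\Sigma$ has eigenfunctions $e_j(t)=\sqrt2\sin(\pi jt)$ and eigenvalues $(\pi j)^{-2}$, $j\ge1$. The space $\cH$ consists of the absolutely continuous functions which have a square integrable derivative and vanish at $0$ and $1$.

(i) Every $\Psi u$ is Lipschitz, so it is the sum of an element of $\cH$ and an affine function. Theorem~\ref{t:far}(i) applies.

(ii) Let $i_1,i_2,\ldots$ be positive integers which take every value infinitely often. Choose $c_l>0$ such that
\[
\sum_{l\ge m}c_l\le\frac{\min(1,r_m)}{10\max(1,\omega(1))}\qquad\text{for all }m\ge1 .
\]
Since $j\omega(1/j)\to\infty$, we can choose $j_1<j_2<\cdots$ such that $j_l>i_l$ and the numbers $w_l=c_l\omega(1/j_l)$ satisfy $j_lw_l\ge l$. Define
\[
\kappa(t,s)=\sum_{l\ge1}w_le_{j_l}(t)e_{i_l}(s),
\]
and let $\Psi_\kappa$ be the operator with this kernel. The series converges uniformly and vanishes on the boundary.

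Put $h=|t-t'|+|s-s'|$. The increment of $e_{j_l}(t)e_{i_l}(s)$ is at most $2\pi\min(1,j_lh)$. By the concavity and monotonicity of $\omega$, this is at most $2\pi\omega(h)/\omega(1/j_l)$. The increment of $\kappa$ is thus at most $2\pi\omega(h)\sum_lc_l\le\omega(h)$.

If the $l$th rank one term of $\Psi_\kappa$ is followed by the $l'$th, the product vanishes unless $i_{l'}=j_l$, and this requires $l'>l$. Hence
\[
\|\Psi_\kappa^m\|\le\sum_{l_1<\cdots<l_m}w_{l_1}\cdots w_{l_m}\le\sum_{l\ge m}w_l\le\min(1,r_m)/10 .
\]
For $\psi_0=0$ this gives $\|\Psi\|\le1/10$, $\|\eg_0\|_2\le1$ and $\nu_m\le r_m$.

It remains to construct $G$. For $z\in L^2$, put
\[
\Lambda z=\sum_{i\ge1}\Big(\lim_{l\to\infty,\ i_l=i}\frac{\ip{z}{e_{j_l}}}{w_l}\Big)e_i ,
\]
provided the limits exist and are square summable. This is a Borel linear map defined on a Borel subspace of $L^2$. Clearly $\Lambda\Psi_\kappa u=u$ for all $u$. If $\ip{z}{e_j}=O(1/j)$, then $\Lambda z=0$; this covers Lipschitz functions and the elements of $\cH$. Consequently, if $\Psi$ has the kernel $\psi_0+\kappa$, then $\Lambda\Psi u=u$. In particular, $\Psi u\in\cH$ only for $u=0$, so Theorem~\ref{t:far}(ii) applies.

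Moreover,
\[
\sum_lE\ip{\xi_k}{e_{j_l}}^2/w_l^2=\sum_l(\pi j_lw_l)^{-2}<\infty,
\]
so $\Lambda\xi_k=0$ almost surely. Hence, almost surely, $\Lambda\eg_k=\eg_{k-1}$ for all $k$, and $\Lambda^j(X_2-X_1)=\eg_{2-j}-\eg_{1-j}$ for all $j\ge0$. Define
\begin{equation}\label{e:Gex}
G(X_1,X_2)=\lim_{L\to\infty}\Big\{X_2-\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)\Lambda^j(X_2-X_1)\Big\},
\end{equation}
with $G=0$ where the right--hand side is undefined. By (\ref{e:id}), the expression in braces equals $\mu+L^{-1}\sum_{j=1}^L\eg_{2-j}$. It tends to $\mu$ almost surely by the ergodic theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gen}]
The first assertion is a special case of Theorem~\ref{t:far}(i). Suppose that $\Psi$ is not algebraic, and let $\{e_i\}$ be an orthonormal basis.

The operators $\Gamma$ and $C$ depend continuously on $\Sigma$. By (\ref{e:par}), each $b_2(e_i)$ is a nonnegative upper semicontinuous function of $\Sigma$. Hence $\mathcal G=\{\Sigma:B_2=0\}$ is a $G_\delta$ set. The operator $\Sigma$ is injective if and only if $\inf_y\|e_i-\Sigma y\|=0$ for all $i$. So the injective operators also form a $G_\delta$ set, which is clearly dense. By Baire's theorem, it is enough to show that $\mathcal G$ is dense. We do this in three steps.

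Let $\mathcal O$ be the ring of real power series which converge in the open unit disc. Call $u_1,\ldots,u_d\in L^2$ \emph{free} if $\sum_ig_i(\Psi)u_i=0$, with $g_i\in\mathcal O$, implies that all the $g_i$ are zero.

\emph{Step 1: if $u_1,\ldots,u_d$ are free, then $\Sigma=\sum_i\ip{\cdot}{u_i}u_i$ belongs to $\mathcal G$.} For this $\Sigma$, the space $\cH$ is the span of the $u_i$. The space $\cR$ consists of the sums $\sum_ig_i(\Psi)u_i$ in which the $g_i$ have square summable coefficients. If such a sum equals $(I-\Psi)^{-1}\sum_ic_iu_i$, freeness gives $g_i(z)=c_i/(1-z)$. Square summability then forces $c_i=0$. Thus (\ref{e:sing}) holds.

\emph{Step 2: free $d$--tuples exist for every $d$.} By a theorem of Kaplansky (1954), a bounded operator on a Banach space is algebraic if every vector is annihilated by some nonzero polynomial in that operator. So there is $v$ such that $P(\Psi)v\ne0$ for all nonzero polynomials $P$. Choose $\lambda<1$ larger than the spectral radius of $\Psi$. Let $\phi(z)=\exp\{1/(\lambda-z)\}$ and $v_i=\phi(\Psi)^iv$, $1\le i\le d$.

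Suppose that $g_1,\ldots,g_d\in\mathcal O$ are not all zero, and let $h=\sum_ig_i\phi^i$. This is a real power series which converges for $|z|<\lambda$. As $z\uparrow\lambda$, the function $\phi$ grows faster than any power of $1/(\lambda-z)$, whereas a nonzero $g_i$ vanishes at $\lambda$ to at most a finite order. The last nonzero term of $h$ therefore dominates, and $h\ne0$. We can thus write $h=Ph_1$, where $P$ is a nonzero real polynomial and $h_1$ is holomorphic and has no zeros in an open disc containing the spectrum of $\Psi$. Then $h_1(\Psi)$ is invertible, and $\sum_ig_i(\Psi)v_i=h_1(\Psi)P(\Psi)v\ne0$.

\emph{Step 3: free $d$--tuples are dense.} The ring $\mathcal O$ is an integral domain, and $L^2$ is an $\mathcal O$--module under $g\cdot u=g(\Psi)u$. Let $\mathbb F$ be the field of fractions of $\mathcal O$. A tuple is free if and only if its image in the vector space $\mathbb F\otimes_{\mathcal O}L^2$ is linearly independent. By Step~2, some $\mathbb F$--linear map from this space to $\mathbb F^d$ sends $v_1,\ldots,v_d$ to the unit vectors.

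Given any $u_1,\ldots,u_d$, let $\mathbf U$ be the matrix whose columns are their images under this map. Then $\det(\mathbf U+t\mathbf I)$ is a monic polynomial in $t$ over $\mathbb F$. Hence $u_1+tv_1,\ldots,u_d+tv_d$ are free for all but finitely many real $t$, and we can let $t\to0$.

Operators of finite rank are dense in $\mathcal T$, so Steps 1 and 3 show that $\mathcal G$ is dense.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} \textbf{2}, 1095--1107.
\item Ando, T. (1976). Lebesgue-type decomposition of positive operators. \emph{Acta Sci. Math. (Szeged)} \textbf{38}, 253--260.
\item Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} \textbf{21}, 930--934.
\item Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} \textbf{68}, 337--404.
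\item Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.} \textbf{113}, 1210--1218.
\item Da Prato, G. and Zabczyk, J. (1992). \emph{Stochastic Equations in Infinite Dimensions}. Cambridge University Press.
\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Statist. Soc. B} \textbf{74}, 267--286.
\item Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.} \textbf{17}, 413--415.
\item Fillmore, P. A. and Williams, J. P. (1971). On operator ranges. \emph{Adv. Math.} \textbf{7}, 254--281.
\item Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\item Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. \emph{Ann. Math. Statist.} \textbf{25}, 252--272.
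\item Hannan, E. J. (1973). Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{26}, 157--170.
\item Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013). Estimation of the mean of functional time series and a two-sample problem. \emph{J. R. Statist. Soc. B} \textbf{75}, 103--122. Theorem numbers refer to arXiv:1105.0019.
\item Kaplansky, I. (1954). \emph{Infinite Abelian Groups}. University of Michigan Press.
\item Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory Probab. Appl.} \textbf{5}, 204--208.
\item Rosenblatt, M. (1956). On the estimation of regression coefficients of a vector-valued time series with a stationary residual. \emph{Ann. Math. Statist.} \textbf{27}, 99--121.
\item Suzuki, S. and Terada, Y. (2026). Exponential mixing properties of nonlinear functional autoregressive models. arXiv:2605.25633.
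\item Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\item Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} \textbf{102}, 14150--14154.
\end{list}

\end{document}
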